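# Empirical Coordination of Nonlocal Correlations with Exponentially Few Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the broadcast network of Natur and Pereg, a source sends qubits to two receivers, and each receiver then answers a whole block of questions. We ask how many rounds of a nonlocal game a given number of qubits can serve.

For every large $q$, random coding gives a two-player game with independent uniform questions in which $q$ EPR pairs achieve an average winning probability of at least $0.7$ over $\Omega(2^q/q)$ rounds. Yet $q-O(1)$ qubits are needed to win a *single* round with probability above $0.6$. We prove a matching converse. For independent questions and any finite alphabets, $q$ qubits can keep the average correlation at a fixed distance from the local set for only $O(2^q/q)$ rounds.

For fixed $\varepsilon\in(0,\frac12)$ and large $N$, we also obtain games with independent questions from an alphabet of size $N$ and classical value at most $\varepsilon$, which are won with average probability at least $1-\varepsilon$ using $O(\log^2N/N)$ qubits per round. A rate of $\Omega(1/N)$ is necessary. The two constructions have long answers, of up to $2^q$ and $N$ bits, respectively.

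**Index Terms.** Empirical coordination, nonlocal games, entanglement cost, direct sum, random coding.

## I. Introduction

In a coordination problem, the nodes of a network use limited resources to act in a correlated way. Cuff, Permuter, and Cover [1] distinguished strong coordination, which simulates a memoryless source, from empirical coordination, which only prescribes time averages.

Natur and Pereg [2] developed empirical coordination for quantum networks (see also the review [3]). In their broadcast network, Alice sends qubits to Bob and Charlie, who hold classical sequences $X^n$ and $Y^n$. For targets that are pure given $(X,Y)$, their Theorem 6 gives the rates $H(B|X)$ and $H(C|Y)$. These are also the rates for strong coordination. They apply the result to nonlocal games by coordinating an entangled state and measuring one copy per round.

A referee, however, sees only classical answers. These form a mixed target, to which the pure-state converse does not apply. The players could therefore try to share the same qubits among many rounds. Doing so is not straightforward, because every round has fresh questions and is checked separately. We determine how far such sharing can go.

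The closest earlier work is as follows.

1) *Entanglement certification.* Arnon-Friedman and Yuen [4] showed that a constant advantage over the classical value in $n$ parallel rounds requires entanglement linear in $n$. Their constant depends on the number of answers. We show that such a dependence is unavoidable.

2) *Parallel repetition.* Feige and Verbitsky [5] constructed random classical games whose value decays slowly under repetition. We borrow their device of letting an answer name a position and complete the question to a whole block. Their example concerns the probability of winning all rounds. The *average* winning probability of classical players never benefits from block strategies.

3) *Classical simulation.* Our measurements are those of Brassard, Cleve, and Tapp [6]. Montanaro [7] proved that simulating them on $q$ EPR pairs, with small constant error, takes $\Omega(2^q)$ bits of communication. We need a related anti-concentration bound for inner products, of the kind studied in [8], [9] and used for Bell inequalities in [10]. We derive it from Beckner's inequality [11]. The test function is suggested by Vogel's nonclassicality criterion [12].

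Our main result is that, for independent questions and a fixed advantage of at most $0.1$, the largest number of rounds that $q$ qubits can serve is $\Theta(2^q/q)$. In the extremal example, one round already costs $q-O(1)$ qubits. Coordinating a fixed state and measuring each copy then costs $\Omega(q)$ qubits per round, while our code costs $O(q^22^{-q})$. To our knowledge, no such failure of the direct sum property was known for the entanglement cost of two-player games. We also determine, up to a factor of $\log^2N$, the least rate that can sustain a fixed advantage with $N$ possible questions per player, again for independent questions.

Sections II and III give the notation and the model, and Section IV states the results. Section V constructs the games. Sections VI and VII contain the achievability and converse analysis, and Section VIII concludes.

## II. Notation

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Alphabets and dimensions are finite unless stated otherwise. We write $x_{-i}$ for the sequence $x^n$ with its $i$th entry removed, and $u\odot v$ for the entrywise product of vectors. The entanglement of formation $E_F(\rho)$ is the least average entanglement entropy of a pure-state decomposition of $\rho$.

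Let $\|P-Q\|_{\rm TV}=\frac12\|P-Q\|_1$, and let $D(P\|Q)$ denote the relative entropy. We use Pinsker's inequality in the form $\|P-Q\|_{\rm TV}\le\sqrt{D(P\|Q)}$. We also use the tail bound
$$
P\{\log f>a\}\le \frac{D(P\|Q)}{a-2}\qquad\text{for } f=P/Q \text{ and } a>2. \tag{1}
$$
To see this, write $D(P\|Q)=\mathbb E_Q[f\log f-(f-1)\log e]$. The integrand is nonnegative, and it is at least $(a-2)f$ when $\log f>a$.

## III. Model Definition and Physical Interpretation

### A. Coding definitions

We use the broadcast network of [2] with classical outputs at Bob and Charlie and no output at Alice. The question pairs $(X_i,Y_i)$ are i.i.d. according to $p_{XY}$. The questions are called *independent* if $p_{XY}=p_Xp_Y$.

**Definition 1.** A $(d,n)$ code consists of a state $\rho$ on $\mathbb C^d\otimes\mathbb C^d$, which Alice distributes, and POVMs $\{F_{b^n|x^n}\}$ and $\{F'_{c^n|y^n}\}$ for Bob and Charlie. The answers are drawn according to $\mathrm{Tr}[(F_{b^n|x^n}\otimes F'_{c^n|y^n})\rho]$. The *average correlation* of the code is
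$$
\bar P(b,c|x,y)=\frac1n\sum_{i=1}^n\Pr(B_i=b,\,C_i=c\mid X_i=x,\,Y_i=y).
$$

The distance between correlations $P$ and $P'$ is $\|p_{XY}P-p_{XY}P'\|_{\rm TV}$. A correlation is *local* if it can be produced with common randomness (CR) alone. We denote the distance of $P$ from the local set by $\mathrm{NL}(P)$. This is a convex function of $P$.

**Definition 2.** The empirical coordination capacity $\mathcal Q(P)$ is the infimum of the rates $Q$ for which there are $(\lceil2^{nQ}\rceil,n)$ codes whose average correlations converge to $P$.

If $P$ is the average correlation of a $(d,n)$ code, then concatenating copies of that code gives $\mathcal Q(P)\le(\log d)/n$.

### B. Refereed games

A game $\mathcal G$ consists of $p_{XY}$ and a function $V(x,y,b,c)\in[0,1]$, the probability that the referee accepts. The *average winning probability* of a code is the expectation of $V$ under $p_{XY}\bar P$. When the code is concatenated, the observed fraction of wins converges to this number.

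Let $\mathrm{val}_m(\mathcal G)$ be the best winning probability of an $(m,1)$ code, so that $\mathrm{val}_1(\mathcal G)$ is the classical value. A code that exceeds the classical value by $\varepsilon$ on average has $\mathrm{NL}(\bar P)\ge\varepsilon$.

*Remark 1.* Suppose that CR is unlimited and only one link is restricted to dimension $d$. By the Schmidt decomposition, every such scheme is a mixture of $(d,n)$ codes with pure states. All our lower bounds therefore cover these schemes, and it suffices to prove them for pure states. The codes we construct use no CR.

## IV. Main Results

### A. Many rounds at the cost of one

**Theorem 1.** There is a constant $c_0>0$ such that the following holds for every sufficiently large integer $q$. There is a game $\mathcal G$, with independent uniform questions of $10q$ bits and answers of at most $2^q$ bits, such that:

(a) for some $n\ge c_02^q/q$, a $(2^q,n)$ code has average winning probability at least $0.7$;

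(b) $\mathrm{val}_m(\mathcal G)\le0.6$ for every $m\le c_02^q$.

**Corollary 2.** The average correlation $P$ of the code in Theorem 1 satisfies $\mathcal Q(P)\le q^22^{-q}/c_0$. Every state $\rho$ from which local measurements produce $P$ in a single round satisfies $E_F(\rho)\ge q/100-O(1)$.

Both marginal entropies of $\rho$ are at least $E_F(\rho)$. Hence the entropy rates of [2], evaluated on any fixed state that realizes $P$, exceed $\mathcal Q(P)$ by a factor of $\Omega(2^q/q)$.

### B. Almost perfect play at a small rate

**Theorem 3.** For every $\varepsilon\in(0,\frac12)$ there is a constant $A_\varepsilon$ such that the following holds for all sufficiently large $N$. There is a game with independent uniform questions in $[N]$, answers of at most $N$ bits, and a deterministic referee, such that:

(a) some $(d,n)$ code has average winning probability at least $1-\varepsilon$ and rate
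$$
\frac{\log d}{n}\le A_\varepsilon\frac{\log^2N}{N};
$$

(b) the classical value is at most $\varepsilon$.

Theorems 1 and 3 and Corollary 2 are proved in Section VI.

*Remark 2.* By Theorem 3, no positive lower bound on $\mathcal Q(P)$ follows from $\mathrm{NL}(P)\ge0.99$ alone. The theorem also shows that the entanglement per round certified in [4] cannot, in general, exceed $O(\log^2L/L)$ for $L$-bit answers.

### C. Optimality

**Theorem 4.** For every $\varepsilon\in(0,1)$ there is a constant $A'_\varepsilon$, independent of the alphabets and of $p_{XY}$, such that every $(d,n)$ code with $d\geq2$ and $\mathrm{NL}(\bar P)\ge\varepsilon$ satisfies the following.

(a) If the questions are independent, then $n\le A'_\varepsilon\, d/\log d$.

(b) If the questions are independent, then
$$
\frac{\log d}{n}\ge\frac{\varepsilon^3}{32\,|\mathcal X|\ln(4/\varepsilon)}.
$$

(c) For arbitrary $p_{XY}$, we have $n\le A'_\varepsilon\, d$.

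The proof is given in Section VII. Combining the three theorems gives the following.

**Corollary 5.** Assume independent questions.

(a) Fix $\varepsilon\in(0,0.1]$. Over all finite alphabets, the largest $n$ for which some $(2^q,n)$ code has $\mathrm{NL}(\bar P)\ge\varepsilon$ is $\Theta(2^q/q)$ as $q\to\infty$.

(b) Fix $\varepsilon\in(0,1)$. The infimum of $\mathcal Q(P)$ over correlations with $N$ questions per player and $\mathrm{NL}(P)\ge\varepsilon$ is $\Omega(1/N)$ and $O(\log^2N/N)$ as $N\to\infty$.

## V. Nonlocal Games

### A. A test on pairs of sign vectors

Let $d\ge8$ be a power of two, and let $r\ge1$. Put $\ell=rd$ and $\mathcal U=\{\pm1\}^{\ell}$. Split each $u\in\mathcal U$ into blocks $u_1,\dots,u_r$ of length $d$, and define
$$
z_j=z_j(u,v)=\langle u_j,v_j\rangle/\sqrt d .
$$
In this subsection, $u$ and $v$ are independent and uniform on $\mathcal U$.

**Definition 3.** A function $f:\mathcal U\to[0,2^s]$ with $\mathbb Ef\le1$ is an *$s$-density*. A test $V_0:\mathcal U^2\to[0,1]$ is *$(s,\gamma)$-resistant* if $\mathbb E[f(u)g(v)V_0(u,v)]\le\gamma$ for all $s$-densities $f$ and $g$.

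**Lemma 6.** Let $\gamma_0=(1+e^{-2})/2<0.568$. For all $s$-densities $f,g$ and all $S\subseteq[r]$,
$$
\mathbb E\Big[f(u)g(v)\prod_{j\in S}\sin^2z_j\Big]\le2^{8s/d}\,\gamma_0^{|S|}.
$$

*Proof.* Let $T_\zeta$ map the function $a+bt$ on $\{\pm1\}$ to $a+\zeta bt$. Beckner [11, Lemmas 1 and 2] proved the following for the uniform measure, $1<p\le2$, and $1/p+1/p'=1$. For $\zeta=\pm\mathrm i\sqrt{p-1}$, the operator $T_\zeta$ is a contraction from $L^p$ to $L^{p'}$. Moreover, tensor products of contractions from $L^p$ to $L^{p'}$ are contractions. The averaging operator $T_0$ is clearly such a contraction too.

Set $\theta=2/\sqrt d\le\pi/4$ and $p=1+\tan^2\theta$. For signs $t,t'$, we have $e^{\pm\mathrm i\theta tt'}=\cos\theta\,(1\pm\mathrm i\,tt'\tan\theta)$. Take $\sigma\in\{0,\pm1\}^r$ with $k$ nonzero entries. Then $\exp(2\mathrm i\sum_j\sigma_jz_j)$ equals $(\cos\theta)^{dk}$ times the kernel of a tensor product of operators $T_{\pm\mathrm i\tan\theta}$ and $T_0$. By Hölder's inequality,
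$$
\Big|\mathbb E\big[f(u)g(v)e^{2\mathrm i\sum_j\sigma_jz_j}\big]\Big|\le(\cos\theta)^{dk}\|f\|_p\|g\|_p\le e^{-2k}\,2^{8s/d}.
$$
The last step uses $\cos\theta\le e^{-\theta^2/2}$ and $\|f\|_p\le2^{s(1-1/p)}=2^{s\sin^2\theta}\le 2^{4s/d}$. Now substitute $\sin^2z=\frac12-\frac14e^{2\mathrm iz}-\frac14e^{-2\mathrm iz}$, expand the product, and bound each term. ∎

### B. The random game

Fix a test $V_0$ and integers $n,N\ge2$. Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. For $a\in[d]^r$, write $h_a=(h_{a_1},\dots,h_{a_r})\in\mathcal U$.

*Codebook construction.* For all $x^n,y^n\in[N]^n$, draw $u(x^n)$ and $v(y^n)$ independently and uniformly from $\mathcal U$. This codebook $\Gamma$ is known to everyone, and it defines a game $\mathcal G_\Gamma$.

*Questions and answers.* The questions $x,y\in[N]$ are independent and uniform. An answer of Bob is a triple
$$
b=(i,x_{-i},a)\in[n]\times[N]^{n-1}\times[d]^r .
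$$
Inserting the question $x$ at position $i$ of $x_{-i}$ gives a sequence $x^n$, and we set $u_{x,b}=u(x^n)\odot h_a$. Charlie's answer $c=(i',y_{-i'},a')$ defines $v_{y,c}=v(y^n)\odot h_{a'}$ in the same way. Each player has $J=nN^{n-1}d^r$ possible answers.

*Winning condition.* The referee accepts with probability
$$
V(x,y,b,c)=\mathbb 1\{i=i'\}\;V_0(u_{x,b},v_{y,c}).
$$

## VI. Achievability Analysis

We first give a block code for $\mathcal G_\Gamma$. We then prove a generic lemma that limits single-round strategies, and apply it to two tests.

### A. The block code

**Lemma 7.** For each $\Gamma$, there is a $(d^r,n)$ code for $\mathcal G_\Gamma$ whose average winning probability $\pi_\Gamma$ satisfies
$$
\mathbb E\,\pi_\Gamma=\mathbb E_{u,v}\Big[V_0(u,v)\prod_{j=1}^rz_j^2\Big],\qquad \mathrm{Var}(\pi_\Gamma)\le2N^{-n}.
$$

*Proof.* Alice distributes $r$ maximally entangled states of dimension $d$. Given $x^n$, Bob measures his $j$th system in the orthonormal basis $\{u_j(x^n)\odot h_k/\sqrt d\}_{k\in[d]}$ and obtains $a_j$. In round $i$, he answers $(i,x_{-i},a)$. Charlie does the same with $v(y^n)$.

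In every round, the referee recovers the same pair $\tilde u=u(x^n)\odot h_a$ and $\tilde v=v(y^n)\odot h_{a'}$. The basis vectors are real, so the outcome $(a,a')$ has probability $d^{-2r}\prod_jz_j(\tilde u,\tilde v)^2$. For each of the $d^{2r}$ fixed outcomes, $(\tilde u,\tilde v)$ is uniform on $\mathcal U^2$ over the choice of $\Gamma$. This gives the mean.

Finally, $\pi_\Gamma$ is an average of $N^{2n}$ terms in $[0,1]$, indexed by $(x^n,y^n)$. Two terms are independent unless they share $x^n$ or $y^n$. This gives the variance bound. ∎

Each $z_j$ is a normalized sum of $d$ independent signs, and $\mathbb Ez_j^4\le3$. A standard Gaussian $G$ satisfies $\mathbb E[G^2\cos2G]=-3e^{-2}$. Hence, by the central limit theorem,
$$
\lim_{d\to\infty}\mathbb E[z_j^2\sin^2z_j]=\tfrac12(1+3e^{-2})>0.702. \tag{2}
$$

### B. Discretized measurements

The next lemma follows from the polytope approximation of the state space by Aubrun and Szarek [13]. We include a short direct proof.

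**Lemma 8.** For every $\delta\in(0,1)$ there is $\kappa_\delta\ge1$ with the following property. For every $m$, there are unit vectors $\{\phi_w\}_{w\in\mathcal W}$ in $\mathbb C^m$, with $\log|\mathcal W|\le\kappa_\delta m$, such that every POVM $\{F_b\}$ on $\mathbb C^m$ admits a probability distribution $\alpha(b,w)$ satisfying
$$
(1-\delta)F_b+\delta\,\frac{\mathrm{Tr}F_b}{m}\,\mathbb 1=m\sum_w\alpha(b,w)\,|\phi_w\rangle\langle\phi_w|. \tag{3}
$$

*Proof.* Write a real number as $k+t$, with $k\in\mathbb Z$ and $|t|\le\frac12$. Round it to $k\pm1$ with probabilities $\frac12(t\pm\frac12)^2$, and to $k$ otherwise. The rounding error has mean zero, variance exactly $\frac14$, and absolute value at most $\frac32$.

Let $h^2=2\delta/((1-\delta)m)$. Given a unit vector $\phi$, round the $2m$ real coordinates of $\phi/h$ independently, and call the result $\xi$. Then
$$
(1-\delta)h^2\,\mathbb E|\xi\rangle\langle\xi|=(1-\delta)|\phi\rangle\langle\phi|+\delta\,\mathbb 1/m .
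$$
The unit cubes centered at all possible values of $\xi$, over all $\phi$, have disjoint interiors. They lie in the ball of radius $A\sqrt m$ in $\mathbb R^{2m}$, where $A=\delta^{-1/2}+3$. This ball has volume at most $(\pi eA^2)^m$.

Let the $\phi_w$ be the normalized nonzero values of $\xi$. Applying the identity above to a spectral decomposition of each $F_b$ gives (3) with $\alpha\ge0$. Taking traces and summing over $b$ shows that $\alpha$ sums to one. ∎

We call the POVM $\{m\,\alpha(b,w)|\phi_w\rangle\langle\phi_w|\}_{b,w}$ the *discretization* of $\{F_b\}$. By (3), discretizing one player's measurements changes the joint law of the questions and answers by at most $\delta$ in total variation.

### C. Generic single-round bound

In a single round, a player may choose any of $J$ vectors for each question, with full knowledge of the codebook. The next lemma shows that this freedom has little value, even with entanglement of dimension $m$.

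**Lemma 9.** Let $V_0$ be $(s,\gamma)$-resistant, where $8\le s\le\ell$ and $\gamma\le1$. Let $m\ge1$, $\delta\in(0,\frac12)$, and $\eta=\delta/m^2$. Suppose that
$$
\log(nJ/\eta)+\kappa_\delta m\le \frac s2
\qquad\text{and}\qquad
N\ge\frac{24\,\ell^2}{\eta^4s}. \tag{4}
$$
Then $\mathbb E\,\mathrm{val}_m(\mathcal G_\Gamma)\le\gamma+10\delta$.

*Proof.* We express the strategy as a reweighting of two independent classical players. We then condition on a short summary of the codebook, given which their vectors are nearly independent and still well spread.

*Step 1: Reweighting.* For each $\Gamma$, fix an optimal $(m,1)$ code with a pure state. Replace its state by the nearest point $\psi$ of a fixed $\delta$-net of unit vectors, of size at most $(3/\delta)^{2m^2}$. Discretize the measurements of both players. The winning probability drops by at most $3\delta$, and the outcomes now have the law
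$$
\alpha(b,w|x)\,\beta(c,w'|y)\,R_\psi(w,w'),\qquad R_\psi(w,w')=m^2|\langle\phi_w\otimes\phi_{w'}|\psi\rangle|^2\le m^2 .
$$
Here $\alpha$, $\beta$, and $\psi$ are functions of $\Gamma$.

From now on, probabilities refer to the following experiment. Draw $\Gamma$ and independent uniform $X,Y$. Then draw $(B,W)\sim\alpha(\cdot|X)$ and $(C,W')\sim\beta(\cdot|Y)$ independently. Let $K,K'$ be the positions named in $B,C$, and set $U=u_{X,B}$ and $U'=v_{Y,C}$.

Define
$$
\mathcal K=\{i:\Pr(K'=i\mid\Gamma)\ge\eta\},\qquad R=R_\psi(W,W')\,\mathbb 1\{K=K'\in\mathcal K\}.
$$
Then $|\mathcal K|\le1/\eta$ and $\mathbb ER\le1$. Since $K$ and $K'$ are independent given $\Gamma$, we have $\Pr(K=K'\notin\mathcal K)\le\eta$. As $m^2\eta=\delta$, it follows that
$$
\mathbb E\,\mathrm{val}_m(\mathcal G_\Gamma)\le\mathbb E[R\,V_0(U,U')]+4\delta. \tag{5}
$$

*Step 2: Near independence.* We use the conditioning argument known as correlation rounding [14]. Put $T=(K,W,U)$ and $T'=(K',W',U')$. By (4), each takes at most $2^{2\ell}$ values. Given $\Gamma$, draw fresh independent copies $T_1,T_2,\dots$ of $T$, and let $Z_j=(\psi,\mathcal K,T_1,\dots,T_j)$. By symmetry and the chain rule,
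$$
\sum_{j=0}^{t-1}I(T;T'|Z_j)=I(T_1\cdots T_t;T'|Z_0)\le2\ell .
$$
Taking $t=\lceil2\ell/\eta^2\rceil$, we find $j\le2\ell/\eta^2$ such that $Z=Z_j$ satisfies
$$
I(T;T'|Z)\le\eta^2,\qquad H(Z)\le2m^2\log\frac3\delta+n+\frac{4\ell^2}{\eta^2}\le\frac{6\ell^2}{\eta^2}. \tag{6}
$$
Here we used $n\le\log J\le\ell$ and $2m^2\log(3/\delta)\le6/\eta$.

*Step 3: The vectors remain spread.* For each value $z$ of $Z$, let $\mathcal U_z$ consist of all $u$ such that
$$
\Pr(U=u\mid Z=z,K=i,W=w)>2^{s-\ell}
$$
for some pair $(i,w)$ of positive conditional probability. Then $|\mathcal U_z|\le n|\mathcal W|2^{\ell-s}$. We claim that
$$
\Pr(K\in\mathcal K,\ U\in\mathcal U_Z)\le2\eta. \tag{7}
$$

Let $\Gamma_{i,x}=(u(x^n):x_i=x)$. Let $f^z_{i,x}$ be the density of its conditional law given $Z=z$, relative to its prior law. For fixed $i$, the $N$ subcodebooks $\Gamma_{i,x}$ are independent under the prior. Therefore,
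$$
\sum_{x}D(P_{\Gamma_{i,x}|Z=z}\|P_{\Gamma_{i,x}})\le D(P_{\Gamma|Z=z}\|P_\Gamma)\le\log\frac1{p_Z(z)} .
$$
Let $\mathcal E$ be the event that $f^Z_{i,X}(\Gamma_{i,X})>2^{s/2}$ for some $i\in\mathcal K$. The set $\mathcal K$ is determined by $Z$, and $X$ is uniform and independent of $(\Gamma,Z)$. Thus (1), (6), and (4) give
$$
\Pr(\mathcal E)\le\frac{H(Z)}{\eta N(s/2-2)}\le\frac{24\,\ell^2}{\eta^3Ns}\le\eta .
$$

Suppose that the event in (7) occurs and $\mathcal E$ does not. Then some answer $b$, with position $i$, satisfies both $u_{X,b}\in\mathcal U_Z$ and $f^Z_{i,X}(\Gamma_{i,X})\le2^{s/2}$. For fixed $x$ and $b$, the vector $u_{x,b}$ is a function of $\Gamma_{i,x}$ and is uniform under the prior. Given $Z=z$ and $X=x$, the two conditions therefore hold with probability at most $2^{s/2}|\mathcal U_z|2^{-\ell}$. Summing over $b$ gives at most $nJ|\mathcal W|2^{-s/2}\le\eta$, by (4). This proves (7).

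The same argument gives $\Pr(K'\in\mathcal K,\ U'\in\mathcal U'_Z)\le2\eta$ for the corresponding sets $\mathcal U'_z$ of Charlie.

*Step 4: Applying resistance.* Let $\tilde{\mathbb E}$ denote expectation under $P_ZP_{T|Z}P_{T'|Z}$. By (6) and Pinsker's inequality, this law is within $\eta$ of $P_{ZTT'}$. The weight $R$ is a function of $(Z,K,W,K',W')$ with values in $[0,m^2]$. Hence
$$
\mathbb E[RV_0]\le\tilde{\mathbb E}[RV_0]+\delta,\qquad\tilde{\mathbb E}R\le1+\delta .
$$
The marginals of $(Z,T)$ and $(Z,T')$ are unchanged. So, by Step 3, the events $U\in\mathcal U_Z$ and $U'\in\mathcal U'_Z$ contribute at most $4\eta m^2=4\delta$ to $\tilde{\mathbb E}[RV_0]$.

Under the new law, $U$ and $U'$ are independent given $(Z,K,W,K',W')$. Their conditional densities relative to the uniform law, set to zero on $\mathcal U_Z$ and $\mathcal U'_Z$, are $s$-densities. The remaining contribution is thus at most $\gamma\,\tilde{\mathbb E}R\le\gamma+\delta$. Altogether, $\mathbb E[RV_0]\le\gamma+6\delta$, and (5) completes the proof. ∎

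### D. Proof of Theorem 1 and Corollary 2

Take $d=2^q$, $r=1$, $V_0=\sin^2z_1$, and $s=d/400$. Since $2^{0.02}\gamma_0<0.58$, Lemma 6 shows that $V_0$ is $(s,0.58)$-resistant. Choose
$$
\delta=10^{-3},\qquad N=d^{10},\qquad n=\Big\lfloor\frac{d}{20000\,q}\Big\rfloor,\qquad m=\Big\lfloor\frac d{2000\,\kappa_\delta}\Big\rfloor .
$$
Then $\log(nJ/\eta)+\kappa_\delta m\le d/1000+O(q)$, while $s/2=d/800$. Also, $24\ell^2/(\eta^4s)=O(d^9)$. So for large $q$, condition (4) holds and $\log J\le d$.

Lemma 9 gives $\mathbb E\,\mathrm{val}_m(\mathcal G_\Gamma)\le0.59$. By Markov's inequality, $\mathrm{val}_m(\mathcal G_\Gamma)\le0.6$ with probability at least $1/60$. By Lemma 7, (2), and Chebyshev's inequality, $\pi_\Gamma\ge0.7$ with probability tending to one. Hence some codebook has both properties. Since $\mathrm{val}_m$ is nondecreasing in $m$, Theorem 1 follows.

The bound on $\mathcal Q(P)$ in Corollary 2 follows by concatenation. For the second claim, consider a pure state with entanglement entropy $E$ and squared Schmidt coefficients $\lambda_1\ge\lambda_2\ge\cdots$. Since $\lambda_j\le1/j$, we have $\sum_{j>m}\lambda_j\le E/\log m$. The state is therefore within trace distance $\sqrt{E/\log m}$ of a state of Schmidt rank at most $m$, and it wins one round with probability at most $0.6+\sqrt{E/\log m}$.

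By concavity, the same bound holds for a mixed state $\rho$, with $E_F(\rho)$ in place of $E$. Since $P$ wins with probability at least $0.7$, we obtain $E_F(\rho)\ge(\log m)/100=q/100-O(1)$. ∎

### E. Proof of Theorem 3

Take $r=\lceil140\ln(8/\varepsilon)\rceil$, $s=d/8$, and
$$
V_0=\mathbb 1\Big\{\sum_{j=1}^r\sin^2z_j\ge0.64\,r\Big\}.
$$
For $\lambda>0$ and $t\in[0,1]$, we have $e^{\lambda t}\le1+(e^\lambda-1)t$. Apply this to each $\sin^2z_j$ and expand the product. For $s$-densities $f,g$, Lemma 6 and Hoeffding's lemma give
$$
\mathbb E[fgV_0]\le2e^{-0.64\lambda r}\big(1+(e^\lambda-1)\gamma_0\big)^r\le2e^{r(-0.07\lambda+\lambda^2/8)} .
$$
At $\lambda=0.28$, this equals $2e^{-0.0098r}\le\varepsilon/4$. So $V_0$ is $(s,\varepsilon/4)$-resistant.

Under the probability density $\prod_jz_j^2$, the variables $\sin^2z_j$ are independent. By (2), their means exceed $0.7$ for large $d$. Lemma 7 and Hoeffding's inequality yield $\mathbb E\pi_\Gamma\ge1-e^{-0.0072r}\ge1-\varepsilon/8$.

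Set $m=1$ and $\delta=\varepsilon/40$. Given $N$, let $d$ be the largest power of two with $192r^2d/\delta^4\le N$, and let $n=\lfloor d/(32\log N)\rfloor$. The second condition in (4) holds by the choice of $d$. The first holds for large $N$, since its left side is at most $d/32+O_\varepsilon(\log d)$. In particular, $\log J\le N$.

Lemma 9 gives $\mathbb E\,\mathrm{val}_1(\mathcal G_\Gamma)\le\varepsilon/2$. Thus the classical value is at most $\varepsilon$ with probability at least $1/2$, while $\pi_\Gamma\ge1-\varepsilon$ with probability tending to one. Fix a codebook with both properties. Its code has dimension $d^r$. Since $d=\Theta_\varepsilon(N)$, the rate is $r\log d/n=O_\varepsilon(\log^2N/N)$. ∎

## VII. Converse Part Analysis

We turn a code that serves too many rounds into a local strategy for one round. The generic lemma below combines rejection sampling, as used in message compression [15], with the idea of dependent random choice [16].

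### A. Generic local simulation

Assume independent questions. Let $\mathbf C=(Y^n,C^n)$ be Charlie's full record. By no-signaling, $X^n$ is independent of $\mathbf C$.

**Lemma 10.** Let $W$ be a finite random variable such that $(X^n,B^n)-W-\mathbf C$ is a Markov chain. Define $\lambda_i(x,w)=\Pr(X_i=x|W=w)/p_X(x)$. For every $\Lambda\ge1$ and every integer $t\ge1$,
$$
\mathrm{NL}(\bar P)\le\frac1n\sum_{i=1}^n\Pr\big(\lambda_i(X_i,W)>\Lambda\big)+e^{-t/\Lambda}+\sqrt{\frac{t\,I(W;\mathbf C)}{n}} .
$$

*Proof.* Given $\mathbf C$, draw $W_1,\dots,W_t$ independently from $P_{W|\mathbf C}$. Since the $Y_i$ are independent and the $W_j$ are conditionally independent,
$$
\sum_iI(W^t;Y_i)\le I(W^t;\mathbf C)\le t\,I(W;\mathbf C). \tag{8}
$$

*Local strategy.* The CR consists of a uniform position $i$ and a list $W^t$ drawn from its marginal law.

Given $x$, Bob scans the list and accepts $W_j$ with probability $\min\{1,\lambda_i(x,W_j)/\Lambda\}$. If $w$ is the first accepted value, he answers according to $P_{B_i|W=w,X_i=x}$.

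Given $y$, Charlie draws a record from $P_{\mathbf C|W^t,Y_i=y}$ and returns its $i$th answer. Whenever these rules are undefined, the player answers arbitrarily.

*Error analysis.* Fix $i$. Consider an ideal experiment in which Charlie's question is drawn from $P_{Y_i|W^t}$ rather than $p_Y$, while Bob's question remains independent of the list and of Charlie. By Pinsker's inequality, the real and ideal experiments differ by at most $\sqrt{I(W^t;Y_i)}$.

In the ideal experiment, Charlie's record has the law of $\mathbf C$. Given its value $\mathbf c$ and Bob's question $x$, the list is i.i.d. according to $P(w|\mathbf c)$. On the other hand, the Markov chain and no-signaling imply that the code satisfies
$$
P(w\mid\mathbf c,X_i=x)=P(w|\mathbf c)\,\lambda_i(x,w). \tag{9}
$$
By (9), each list entry is accepted with probability at most $1/\Lambda$. So whenever $\lambda_i(x,w)\le\Lambda$, Bob selects $w$ with probability at least
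$$
\frac{P(w|\mathbf c)\lambda_i(x,w)}{\Lambda}\sum_{j=0}^{t-1}\Big(1-\frac1\Lambda\Big)^j\ge(1-e^{-t/\Lambda})\,P(w\mid\mathbf c,X_i=x).
$$
Hence the joint law of Bob's question, his selection, and Charlie's record is within $e^{-t/\Lambda}+\Pr(\lambda_i(X_i,W)>\Lambda)$ of the law of $(X_i,W,\mathbf C)$. By the Markov chain, Bob's answer has the correct conditional law given these three variables. Averaging over $i$, and using (8) and concavity, proves the lemma. ∎

### B. Proof of Theorem 4(a) and (b)

By Remark 1, we may assume that the code uses a pure state $\psi$. In both parts, $W$ is generated on Bob's side, and $\mathbf C$ is the outcome of a measurement on Charlie's $d$-dimensional system. Holevo's bound therefore gives $I(W;\mathbf C)\le\log d$. We choose $t=\lceil\Lambda\ln(4/\varepsilon)\rceil\le2\Lambda\ln(4/\varepsilon)$, so that $e^{-t/\Lambda}\le\varepsilon/4$.

*Part (a).* By enlarging the dimension and the constant, we may assume $d\ge256$. Discretize Bob's measurements with $\delta=\varepsilon/4$, and let $W$ be the additional outcome. The new code has $\mathrm{NL}(\bar P)\ge3\varepsilon/4$, and $H(W)\le\kappa_\delta d$. Its outcome law is
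$$
P(b^n,w,c^n|x^n,y^n)=\alpha(b^n,w|x^n)\cdot d\,\langle\psi|\big(|\phi_w\rangle\langle\phi_w|\otimes F'_{c^n|y^n}\big)|\psi\rangle. \tag{10}
$$
Since the questions are independent, this factorization gives the required Markov chain.

Take $\Lambda=\sqrt d$. By (1), $\Pr(\lambda_i(X_i,W)>\Lambda)\le4I(X_i;W)/\log d$. Also, $\sum_iI(X_i;W)\le H(W)$. Lemma 10 yields
$$
\frac\varepsilon2\le\frac{4\kappa_\delta\, d}{n\log d}+\sqrt{\frac{2\ln(4/\varepsilon)\sqrt d\,\log d}{n}} .
$$
One of the two terms is at least $\varepsilon/4$. Thus $n=O_\varepsilon(d/\log d)$ or $n=O_\varepsilon(\sqrt d\log d)$, and either bound gives the claim.

*Part (b).* Use the original code, with $W=(X^n,B^n)$ and $\Lambda=4|\mathcal X|/\varepsilon$. Now $\lambda_i(X_i,W)=1/p_X(X_i)$, which exceeds $\Lambda$ with probability at most $|\mathcal X|/\Lambda=\varepsilon/4$. Lemma 10 gives $\varepsilon/2\le\sqrt{t\log d/n}$. Substituting $t\le8|\mathcal X|\ln(4/\varepsilon)/\varepsilon$ proves the claim. ∎

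### C. Proof of Theorem 4(c)

This part is the standard direct sum argument for classical communication (cf. [17], [18]). Discretize as in part (a). By (10), the code is equivalent to a protocol in which Bob generates $(B^n,W)$ from $X^n$, and Charlie generates $C^n$ from $(W,Y^n)$.

Let $S_i=(W,X^{i-1},Y_{i+1}^n)$. Then $I(S_i;Y_i|X_i)=0$, and
$$
\sum_iI(S_i;X_i|Y_i)=\sum_iI(W;X_i|X^{i-1},Y^n)\le H(W)\le\kappa_\delta d .
$$
Given $(S_i,X_i,Y_i)$, the joint law factors between $(X_{i+1}^n,B^n)$ and $(Y^{i-1},C^n)$. The first factor does not involve $Y_i$, and the second does not involve $X_i$. So players who share $S_i$ can generate $(B_i,C_i)$ locally.

Correlated sampling [17] lets players with CR draw from privately known distributions $P$ and $P'$ so that their samples differ with probability at most $2\|P-P'\|_{\rm TV}$. Apply it to $P_{S_i|X_i=x}$ and $P_{S_i|Y_i=y}$, with a uniformly chosen $i$. By Pinsker's inequality and concavity, the samples differ with probability at most $2\sqrt{\kappa_\delta d/n}$. Hence $3\varepsilon/4\le2\sqrt{\kappa_\delta d/n}$, which gives $n=O_\varepsilon(d)$. ∎

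## VIII. Summary and Discussion

### A. Summary

For classical answers, the empirical coordination rate can be exponentially small in the number of qubits that one round requires. With independent questions and a fixed advantage of at most $0.1$, the maximal number of rounds served by $q$ qubits is $\Theta(2^q/q)$. This does not contradict the pure-state converse of [2]. It shows that single-round entanglement requirements cannot extend that converse to general game correlations.

### B. Qubits vs. classical communication

The argument in Section VII-C shows that a classical message of $o(n)$ bits cannot sustain a constant advantage over $n$ rounds. Entanglement escapes this bound because $q$ EPR pairs can take $\Omega(2^q)$ bits to simulate [7]. Our codebook spreads that simulation cost over many rounds.

The construction relies on both features of the model. Each player sees his whole block of questions before answering, and only the average correlation is prescribed. The results of the rounds within one block are strongly dependent.

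### C. Future directions

For correlated questions, the maximal number of rounds lies between $\Omega(2^q/q)$ and $O(2^q)$. For an advantage close to one, our construction serves only $2^{\Omega_\varepsilon(q)}$ rounds, and we do not know the best exponent. The factor $\log^2N$ in Corollary 5(b) also remains. Finally, our games come from random codebooks with large constants, and explicit examples would be of interest.
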